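\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\hold}{\mathsf{hold}}
\newcommand{\rel}{\mathsf{release}}

\allowdisplaybreaks

\title{\bf On Online Bipartite Matching with Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online bipartite matching when the offline vertices lie on a path or a grid and any two matched ones must be more than a distance $s$ apart.
For paths, we prove that no randomized algorithm has a competitive ratio above $1-1/\sqrt{e}$ for all $s$, however many identical copies of the path are available.
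This bound is tight for every even number of copies.
For a single copy, it is asymptotically tight when the number of distinct neighborhoods is small compared with the optimum.
We also find the best deterministic ratio, in the worst case over $s$, for every number of copies, and show that randomization beats it for a single copy with no restriction on the instance.
Analogous results hold for grids with the $\ell_1$ or $\ell_\infty$ metric, where the constant is $1-e^{-1/4}$ and ``even'' becomes ``divisible by four''.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{online bipartite matching}, one side of a bipartite graph is known in advance, the vertices of the other side arrive one at a time, and each must be matched or rejected on arrival.
A box office faces this problem when it seats each spectator without knowing which seats later spectators will accept.
The best competitive ratio of a randomized algorithm is $1-1/e$ \citep{KVV90}.
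If every seat can be sold $m$ times, say once in each of $m$ identical showings, the best deterministic ratio is $1-(1+1/m)^{-m}$ \citep{KP00}.

\citet{MSS23} introduced \emph{bipartite matching with separation}, in which the seats lie on a path or a grid and occupied seats must be more than a distance $s$ apart.
They studied its offline approximability and proposed the online version as a future direction.
On a path, this is also the online form of job interval selection \citep{COR06} with intervals of equal length, where showings play the role of identical machines.
For one showing, the greedy algorithm is $1/3$-competitive, and a ratio above $1/2$ is impossible for unbounded $s$ even if every spectator accepts only one seat \citep{BHS13}.
What takes the place of $1-1/e$ under a separation constraint?

We show that the constant is $1-e^{-1/\kappa}$ in the settings listed below.
Here $\kappa=2$ for paths and $\kappa=4$ for grids with the $\ell_1$ or $\ell_\infty$ metric.
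\begin{itemize}
\item For any number $m$ of showings, no randomized algorithm has a ratio above $1-e^{-1/\kappa}+o(1)$ as $s\to\infty$. This is our main result.
\item If $\kappa$ divides $m$, the ratio $1-e^{-1/\kappa}$ is attained on all instances.
\item If $m=1$, every ratio below $1-e^{-1/\kappa}$ is attained up to an additive loss proportional to the number of distinct sets of acceptable seats. Our hard instances have a bounded number of such sets, so this is tight as well.
\item For every $m$ and all sufficiently large $s$, the best deterministic ratio is exactly $1-\left(1+\frac{1}{\kappa m}\right)^{-m}$.
\end{itemize}
We do not determine the best randomized ratio on unrestricted instances when $\kappa$ does not divide $m$.
For $m=1$, we prove that it is strictly larger than the deterministic ratio $1/(\kappa+1)$.

The closest earlier work is that of \citet{BKK24}, who showed that the optimal \emph{fractional} ratio for online matching in $3$-uniform hypergraphs is $(e-1)/(e+1)\approx 0.462$.
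Their problem contains the case $s=m=1$ on a path.
Our bound $1-e^{-1/2}\approx 0.393$ also holds for fractional algorithms, so a path with large separation is strictly harder.
Like them, we run many copies of a local construction in parallel and connect the copies in the triangular pattern of \citet{KVV90}.
Our local construction builds on the stacks of slightly shifted intervals used in online interval selection \citep{Woeginger94,BHS13}.
Its new feature is that it can present $\kappa$ mutually compatible seats many times over, while almost all the seats that it offers conflict with one another.
Our algorithms start from known tools, which we credit where they are used.

\section{Preliminaries}
\label{sec:prelim}

Let $B$ be a finite set of \emph{seats} with a symmetric \emph{conflict} relation, both known in advance.
Every seat conflicts with itself, and two seats that do not conflict are \emph{compatible}.
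There are $m\ge1$ \emph{showings}.
The \emph{spectators} in a set $A$ arrive one by one, and spectator $a$ reveals a set $N(a)\subseteq B$ of acceptable seats.
The algorithm must immediately and irrevocably reject $a$ or give her a seat of $N(a)$ in one of the showings.
Seats occupied in the same showing must be pairwise compatible.
The model of \citet{MSS23} has $m=1$.
Two spectators have the same \emph{type} if they accept the same seats.

We write $\ALG$ for the number of spectators seated by the algorithm and $\OPT$ for the offline maximum.
We fix an optimal solution and call $(a,x)$ an \emph{optimal pair} if it gives seat $x$ to spectator $a$.
An algorithm is \emph{$c$-competitive} if $\E[\ALG]\ge c\cdot\OPT$ on every instance, where the instance and its arrival order are fixed before the algorithm tosses its coins.
Let $[t]=\{1,\dots,t\}$ and
\[
\rho(\kappa,m) := 1-\left(1+\frac{1}{\kappa m}\right)^{-m}.
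\]
Note that $\rho(\kappa,1)=1/(\kappa+1)$ and that $\rho(\kappa,m)\to1-e^{-1/\kappa}$ as $m\to\infty$.

We need two classical algorithms, and include short proofs of the facts about them that we use.

\paragraph{First-Fit and claw-free graphs.}
Call the conflict relation \emph{$\kappa$-bounded} if no seat conflicts with $\kappa+1$ pairwise compatible seats, that is, if the conflict graph on $B$ is $(\kappa+1)$-claw-free.
\textsc{First-Fit} puts each spectator in the first showing in which one of her acceptable seats can be occupied.
The following analysis is standard in call admission and multi-machine scheduling \citep{AAFLR01,BGNS01}.

\begin{lemma}
\label{lem:firstfit}
If the conflict relation is $\kappa$-bounded, then \textsc{First-Fit} is $\rho(\kappa,m)$-competitive.
\end{lemma}

\begin{proof}
Let $X_i$ be the number of spectators put in showing $i$, and let $R_i=\OPT-X_1-\dots-X_i$.
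For at least $R_i$ optimal pairs $(a,x)$, spectator $a$ is not put in any of the first $i$ showings, so $x$ conflicts with a seat occupied in showing $i$.
One seat conflicts with the seats of at most $\kappa m$ optimal pairs.
Hence $R_i\le\kappa mX_i=\kappa m(R_{i-1}-R_i)$, which gives $R_m\le(1+\frac1{\kappa m})^{-m}\,\OPT$.
\end{proof}

\paragraph{Ranking.}
A \emph{slot} is a set of pairwise conflicting seats together with a showing.
A \emph{slot system} is a family of slots in which seats from different slots of the same showing are compatible.
Thus one spectator can be placed in each slot, at any of its seats.
\textsc{Ranking} \citep{KVV90} gives every slot $z$ an independent uniform \emph{rank} $r_z\in[0,1)$.
It places each spectator in the free slot of smallest rank that contains an acceptable seat, and rejects her if there is none.
The \emph{rank of a spectator} is the rank of her slot, or $1$ if she is rejected.

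\begin{lemma}
\label{lem:crossing}
Run \textsc{Ranking} on a slot system (the full run), and again with the same ranks after deleting at most $D$ slots (the reduced run).
\begin{enumerate}[label=(\alph*)]
\item No spectator has a larger rank in the full run than in the reduced run.
\item For every $y\le1$, at most $D$ spectators have rank less than $y$ in the full run and at least $y$ in the reduced run.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ and $F'$ be the current sets of free slots in the full and reduced runs.
Initially $F'\subseteq F$ and $|F\setminus F'|\le D$.
If the full run rejects a spectator or gives her a slot of $F'$, then the reduced run does the same.
Otherwise the full run gives her a slot $z\in F\setminus F'$, and the reduced run rejects her or gives her a slot $z'$ of larger rank.
Then $z$ leaves $F\setminus F'$, and $z'$, if it exists, enters it.
In all cases $F'\subseteq F$ is preserved and (a) holds.
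Moreover, the number of slots of rank less than $y$ in $F\setminus F'$ never increases, and it drops by one at each spectator counted in (b).
\end{proof}

We use the accounting of \citet{DJK13} with a rescaled price function.
For a parameter $\gamma\in(0,1]$, let $f(r)=e^{\gamma(r-1)}$, so that
\begin{equation}
\label{eq:price}
\gamma\int_0^\theta f(r)\,dr=f(\theta)-e^{-\gamma}.
\end{equation}
A spectator $a$ of rank $r$ has \emph{utility} $\alpha_a=1-f(r)$.
A slot $z$ has \emph{revenue} $\beta_z=f(r_z)$ if it is taken, and $\beta_z=0$ otherwise.
All these numbers are nonnegative, and they sum to $\ALG$.

\begin{lemma}
\label{lem:ranking}
If every seat belongs to exactly $\gamma m$ slots of a slot system, then \textsc{Ranking} on this system is $(1-e^{-\gamma})$-competitive.
\end{lemma}

\begin{proof}
Let $(a,x)$ be an optimal pair and $z$ a slot containing $x$.
Fix the other ranks, and let $\theta$ be the rank of $a$ in the run without $z$.
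By Lemma~\ref{lem:crossing}(a), $\alpha_a\ge1-f(\theta)$.
If $r_z<\theta$, then $z$ is taken: if it is still free when $a$ arrives, the two runs have agreed so far, and $a$ takes it.
By \eqref{eq:price}, $\E[\alpha_a+\gamma\beta_z]\ge1-e^{-\gamma}$.
Averaging over $z$ gives $\E[\alpha_a+\frac1m\sum_{z\ni x}\beta_z]\ge1-e^{-\gamma}$.
Now sum over the optimal pairs, noting that a slot contains the seats of at most $m$ of them.
\end{proof}

\section{One Dimension}
\label{sec:1D}

In this section, $B$ is a set of consecutive integers, and two seats $p,p'$ conflict when $|p-p'|\le s$.
This relation is $2$-bounded.
We write $\kappa$ for the number $2$ in the proofs, so that they can be reused in Section~\ref{sec:2D}.

\subsection{Hardness}

We want a region of the path in which the optimum seats $\kappa$ spectators per showing, while an online algorithm can seat essentially only one.
This gap must persist over many arrivals, since the algorithm should not learn which of them the optimum places in the region.

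A \emph{$\kappa$-gadget of depth $H$} is a family of seats $p(u,i)$, where $i\in[\kappa]$ is a \emph{direction} and $u$ is a word of length less than $H$ over the alphabet $[\kappa]\times\{\hold,\rel\}$, with the following properties.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item If $i\ne j$, then $p(u,i)$ and $p(u,j)$ are compatible.
\item If $v$ begins with $u\,(i,\hold)$, then $p(u,i)$ conflicts with $p(v,j)$ for every $j$.
\item If $v$ begins with $u\,(i,\rel)$, then $p(u,i)$ is compatible with $p(v,j)$ for every $j\neq i$.
\end{enumerate}
An adversary uses a gadget by maintaining a word $u$, initially empty.
It offers the seat $p(u,i)$, and may afterwards \emph{hold} or \emph{release} this seat by appending the corresponding letter to $u$.
A held seat conflicts with everything that the gadget offers later.
A released seat is compatible with all later offers in other directions.
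The position of the seat does not depend on which of the two will happen.

\begin{lemma}
\label{lem:gadget}
If $s\ge2^H$, then every sufficiently long path contains a $2$-gadget of depth $H$.
\end{lemma}

\begin{proof}
Identify the directions with the signs $\sigma\in\{-1,+1\}$.
Let $w=\lfloor s/2\rfloor+1$, so that $s<2w\le s+2$.
Define a center $c(u)$ for each word: the empty word has center $0$, and for $u$ of length $h\le H-2$,
\[
c(u\,(\sigma,\hold))=c(u)+2^{H-h-1}\sigma,
\qquad
c(u\,(\sigma,\rel))=c(u)-2^{H-h-1}\sigma.
\]
Let $p(u,\sigma)=c(u)+w\sigma$.
Property (G1) holds because $2w>s$.

Suppose that $v$ extends $u$, and put $\lambda=\sigma\,(c(v)-c(u))$.
Then
\[
|p(v,\sigma)-p(u,\sigma)|=|\lambda|
\qquad\text{and}\qquad
|p(v,-\sigma)-p(u,\sigma)|=|\lambda-2w|.
\]
The lengths of the moves of the center are decreasing powers of two between $2^{H-1}$ and $2$.
Hence, if $v$ begins with $u\,(\sigma,\hold)$, then $2\le\lambda\le2^H\le s$, and both distances are at most $s$.
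This is (G2).
If $v$ begins with $u\,(\sigma,\rel)$, then $\lambda<0$, and the second distance exceeds $s$.
This is (G3).
\end{proof}

By placing translates far apart, we obtain any number of gadgets such that seats of different gadgets are compatible.
The next two proofs use nothing else about the path.

\begin{theorem}
\label{thm:rand-hard}
Let $n\ge2$ and $s\ge2^{2n^2}$.
In the one-dimensional setting, for every $m\ge1$, no randomized algorithm has a competitive ratio greater than
\[
1-e^{-1/2}+\frac{3+\ln n}{n}.
\]
This holds even on instances with at most $2n^2$ types and an arbitrarily large optimum.
\end{theorem}

\begin{proof}
We give a distribution over instances with a common optimum, on which every deterministic algorithm seats at most the stated fraction of the optimum in expectation.
The theorem follows by averaging over the coins of a randomized algorithm.

A \emph{label} consists of a number $R\in[n]$ and numbers $\tau_{r,i}\in[n]$ for $r\in[n]$ and $i\in[\kappa]$.
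Let $K$ be any positive multiple of the number $n^{1+\kappa n}$ of labels.
Take $K$ gadgets of depth $\kappa n^2$, and assign labels to them uniformly at random, subject to every label being used equally often.

The instance has $\kappa n^2$ \emph{steps} $(r,i,t)\in[n]\times[\kappa]\times[n]$, taken in lexicographic order.
We call $r$ the \emph{round} of the step.
Step $(r,i,t)$ proceeds as follows.
\begin{itemize}
\item A gadget is \emph{active} if its label satisfies $R\ge r$ and $\tau_{r,i}\ge t$. Each active gadget offers the seat $p(u,i)$, where $u$ is its current word.
\item Next, $mK/n^2$ spectators arrive. Each accepts exactly the seats offered in this step.
\item Finally, each active gadget releases its seat if $\tau_{r,i}=t$, and holds it otherwise.
\end{itemize}
There are $|A|=\kappa mK$ spectators, of at most $\kappa n^2$ types.
Observe that a gadget releases $\kappa$ seats in every round in which it takes part, whether or not this is its last round.

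\paragraph{(The optimum)}
Exactly $K/n^2$ gadgets have $R=r$ and $\tau_{r,i}=t$.
Place the spectators of step $(r,i,t)$ at the seats offered by these gadgets, using each seat in all $m$ showings.
In each gadget, this uses the $\kappa$ seats released in round $R$.
They have different directions, so they are pairwise compatible by (G3).
Hence $\OPT=|A|$.

\paragraph{(The algorithm)}
Fix a step $(r,i,t)$, and condition on the sets of active gadgets in all steps up to and including this one.
This determines the input so far, and therefore the decisions of the algorithm in this step.

Partition the labels into classes according to the steps so far in which they make a gadget active.
The conditioning specifies the class of each gadget, and leaves the labels uniformly shuffled within each class.
The class of a currently active gadget is described by $R\ge r$, by $\tau_{r,i}\ge t$, and by the values $\tau_{r',i'}$ for the pairs $(r',i')$ preceding $(r,i)$.
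Consequently, for each active gadget,
\begin{equation}
\label{eq:posterior}
R\text{ is uniform on }\{r,\dots,n\}
\qquad\text{and}\qquad
\tau_{r,i}\text{ is uniform on }\{t,\dots,n\}.
\end{equation}

Let $\ell=\lfloor(n+1)e^{-1/\kappa}\rfloor-1$.
Then $0\le\ell<n$, and
\begin{equation}
\label{eq:ell}
\ell\ge ne^{-1/\kappa}-2,
\qquad
\sum_{j=\ell+1}^{n}\frac1j\ge\ln\frac{n+1}{\ell+1}\ge\frac1\kappa.
\end{equation}
Call a gadget \emph{early} if $R\le n-\ell$, and \emph{late} otherwise.
Every seated spectator belongs to at least one of three groups.
\begin{enumerate}[label=(\roman*)]
\item \emph{Spectators whose seat is released at the end of their step.}
By \eqref{eq:posterior}, a spectator of step $(r,i,t)$ is in this group with probability at most $1/(n-t+1)$.
There are $|A|/n$ spectators for each value of $t$, so the expected size of the group is at most $|A|(1+\ln n)/n$.

\item \emph{Spectators on held seats of late gadgets.}
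By (G2), the held seats of a gadget pairwise conflict, so together they accommodate at most $m$ spectators.
There are $K\ell/n$ late gadgets, so the group has size at most $mK\ell/n=|A|\,\ell/(\kappa n)$.

\item \emph{Spectators in early gadgets.}
Such a spectator arrives in a round $r\le n-\ell$.
By \eqref{eq:posterior}, a spectator of such a round is in this group with probability at most $1-\ell/(n-r+1)$.
Each round has $|A|/n$ spectators, so by \eqref{eq:ell} the expected size of the group is at most
\[
\frac{|A|}{n}\sum_{r=1}^{n-\ell}\left(1-\frac{\ell}{n-r+1}\right)
\le\frac{|A|}{n}\left(n-\ell-\frac{\ell}{\kappa}\right).
\]
\end{enumerate}
Adding the three bounds and using \eqref{eq:ell} again, we obtain
\[
\frac{\E[\ALG]}{\OPT}\le1-\frac{\ell}{n}+\frac{1+\ln n}{n}\le1-e^{-1/\kappa}+\frac{3+\ln n}{n}.
\qedhere
\]
\end{proof}

Against a deterministic algorithm, the adversary can simply hold those seats that the algorithm takes.
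Combining this with the adversary of \citet{KP00} shows that Lemma~\ref{lem:firstfit} is tight.

\begin{theorem}
\label{thm:det}
In the one-dimensional setting, for every $m\ge1$ and $s\ge2^{m+1}$, the best competitive ratio of a deterministic algorithm is exactly $\rho(2,m)=1-(1+\frac1{2m})^{-m}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:firstfit} provides the algorithm.
For the converse, let $q=\kappa m$, let $M$ be a large integer, and put
\[
K_r=Mq^{r-1}(q+1)^{m-r+1}\quad\text{for }r\in[m+1],\qquad K_{m+2}=0.
\]
Start with $K_1$ \emph{live} gadgets of depth $m+1$.
Round $r\in[m+1]$ consists of $m(K_r-K_{r+1})$ batches of $\kappa$ spectators each.
The $i$-th member of a batch accepts the seat $p(u,i)$ of every live gadget, where $u$ is the current word of that gadget.
If the algorithm gives her one of these seats, then that seat is held; all other words stay unchanged.
At the end of the round, the $K_r-K_{r+1}$ live gadgets containing the fewest spectators are \emph{retired} and cease to be live.
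By (G2), no gadget ever contains more than $m$ spectators, so the depth suffices.
In total there are $|A|=qK_1$ spectators.

\paragraph{(The optimum)}
Distribute the batches of each round uniformly at random among the gadgets retired in that round, $m$ batches per gadget.
At least $M$ gadgets are retired in each round.
So, with probability at least $1-\kappa/M$, a given batch goes to a gadget in which the algorithm seated none of its members.
The word of that gadget did not change during the batch, and by (G1) the whole batch fits there in one showing.
Therefore $\OPT\ge(1-\kappa/M)|A|$.

\paragraph{(The algorithm)}
A round $r\le m$ has $q(K_r-K_{r+1})=K_{r+1}$ spectators.
Let $T_r$ be the number of spectators in the first $r$ rounds, and $S_r$ the number seated in gadgets retired in these rounds.
We claim that
\[
S_r+rK_{r+1}\le T_r\qquad\text{for }0\le r\le m.
\]
This is clear for $r=0$.
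It is also clear if each of the $K_{r+1}$ gadgets surviving round $r$ contains at least $r$ spectators at that time.
Otherwise every gadget retired in round $r$ contains at most $r-1$ spectators, and by induction
\[
S_r+rK_{r+1}\le S_{r-1}+(r-1)(K_r-K_{r+1})+rK_{r+1}\le T_{r-1}+K_{r+1}=T_r.
\]
It follows that $\ALG\le S_m+mK_{m+1}\le T_m=|A|-qK_{m+1}=\rho(\kappa,m)\,|A|$.
Letting $M\to\infty$ completes the proof.
\end{proof}

\subsection{Optimal randomized algorithms}

We now match Theorem~\ref{thm:rand-hard} in two settings.
For $j\in\Z$, let the \emph{cell} with index $j$ consist of the seats $p$ with $\lfloor p/(s+1)\rfloor=j$.
Seats in one cell pairwise conflict, and seats in cells whose indices differ by at least $2$ are compatible.
The \emph{color} of a cell is the parity of its index, so there are $\kappa$ colors.

\begin{theorem}
\label{thm:even}
In the one-dimensional setting, for every $s$ and every even $m$, there is a polynomial-time randomized algorithm that is $(1-e^{-1/2})$-competitive.
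\end{theorem}

\begin{proof}
Reserve $m/\kappa$ showings for each color, and make each cell a slot in every showing reserved for its color.
This is a slot system in which every seat belongs to $m/\kappa$ slots.
Apply Lemma~\ref{lem:ranking} with $\gamma=1/\kappa$.
\end{proof}

With one showing, we could keep only the cells of one random color.
However, all acceptable seats may have the same color, and then this gives only $(1-1/e)/2<1/3$.
Instead, we choose the color independently in different blocks of the path, separated by the shifting technique of \citet{HM85}.
The choices inside a block remain correlated, but Lemma~\ref{lem:crossing}(b) limits their effect on any one type.

\begin{theorem}
\label{thm:types}
In the one-dimensional setting with $m=1$, for every $s$ and every integer $L\ge1$, there is a polynomial-time randomized algorithm such that, on every instance with $k$ types and in any arrival order,
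\[
\E[\ALG]\ge\left(1-e^{-1/2}\right)\left(\left(1-\frac1{2L}\right)\OPT-Lk\right).
\]
\end{theorem}

The algorithm needs to know neither $k$ nor the types.
By Theorem~\ref{thm:rand-hard}, no guarantee of the form $c\cdot\OPT-\phi(k)$ with $c>1-e^{-1/2}$ holds for all $s$, whatever the function $\phi$.

\begin{proof}
Using a uniformly random offset, split the cell indices into \emph{blocks} of $2L$ consecutive integers.
A cell is \emph{inner} unless it is the first in its block, so each cell is inner with probability $1-1/(2L)$.
Each block independently chooses a uniformly random color, and its inner cells of that color become slots.
The indices of any two slots differ by at least $2$, so we obtain a slot system, with at most $D:=L$ slots per block.
We run \textsc{Ranking} on it.

Define utilities and revenues with $\gamma=1/\kappa$, and let $\beta_C=0$ if the cell $C$ is not a slot.
Fix the offset.
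Consider an optimal pair $(a,x)$ such that $x$ lies in an inner cell $C$ of a block $Q$.
Let $P$ be the set of spectators of the same type as $a$, and let $\bar\alpha_P$ be their average utility.
We claim that
\begin{equation}
\label{eq:type-gain}
\E[\bar\alpha_P+\beta_C]\ge\left(1-\frac{D}{|P|}\right)\left(1-e^{-1/\kappa}\right).
\end{equation}

We may assume that $|P|>D$.
Fix the colors and ranks chosen outside $Q$, and consider the reduced run without the slots of $Q$.
Let $\theta$ be the $(D+1)$-st largest among the ranks of the members of $P$ in this run.
It does not depend on the random choices inside $Q$.
At least $|P|-D$ members of $P$ have rank at most $\theta$ in the reduced run, so Lemma~\ref{lem:crossing}(a) gives
\[
\bar\alpha_P\ge\left(1-\frac{D}{|P|}\right)(1-f(\theta)).
\]
Next, suppose that $C$ is a slot and $r_C<\theta$.
If $C$ were never taken, then every member of $P$ would have rank less than $r_C$ in the full run, since they all accept $x$.
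But at least $D+1$ of them have rank at least $\theta$ in the reduced run, contradicting Lemma~\ref{lem:crossing}(b).
So $C$ is taken.
As $C$ is a slot with probability $1/\kappa$, equation \eqref{eq:price} yields $\E[\beta_C]\ge f(\theta)-e^{-1/\kappa}\ge0$.
Adding the two bounds proves \eqref{eq:type-gain}.

Sum \eqref{eq:type-gain} over the optimal pairs with seats in inner cells.
Each cell occurs at most once and each set $P$ at most $|P|$ times.
Hence the left-hand sides add up to at most $\E[\ALG]$, and the terms $D/|P|$ add up to at most $Dk$.
Averaging over the offset gives the theorem.
\end{proof}

\subsection{One showing and arbitrary instances}

When $m=1$ and there are many types, Theorem~\ref{thm:types} says nothing.
We show that randomization still beats the deterministic ratio $1/3$.
We make no claim about the running time of the next algorithm, and have not optimized the constant.

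\begin{theorem}
\label{thm:beat}
In the one-dimensional setting with $m=1$, for every $s$, there is a randomized algorithm that is $0.334$-competitive.
\end{theorem}

\begin{proof}
We use three facts: the conflict relation is $\kappa$-bounded, seats in one cell pairwise conflict, and the seats conflicting with a given seat lie in at most $\nu:=3$ cells.

Declare each cell \emph{cheap} independently with probability $\eta=1/(3\nu)$.
For a parameter $0<\Delta<1/\kappa^2$, let
\[
g_1=\frac{1-\Delta}{\kappa+1},\qquad g_2=g_1+\Delta=1-\kappa g_1=\frac{1+\kappa\Delta}{\kappa+1}.
\]
Put $g(z)=g_1$ if the seat $z$ is in a cheap cell, and $g(z)=g_2$ otherwise.
In this proof, the utility $\alpha_a$ of a spectator is $1-\kappa g(z)\ge0$ if she gets seat $z$, and $0$ if she is rejected.
The revenue $\beta(x)$ of a seat $x$ is the sum of $g(z)$ over the occupied seats $z$ that conflict with $x$.
By $\kappa$-boundedness, the sum of $\alpha_a+\beta(x)$ over the optimal pairs $(a,x)$ is at most $\ALG$.
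Revenues never decrease.
So the algorithm is $c$-competitive if, just after each spectator $a$ is handled,
\begin{equation}
\label{eq:goal}
\E[\alpha_a+\beta(x)]\ge c\qquad\text{for all }x\in N(a).
\end{equation}

The \emph{state} of the algorithm consists of the set of cheap cells and the set of occupied seats.
A \emph{rule} for $a$ maps each state to a legal decision about $a$.
When $a$ arrives, the algorithm computes the distribution of its own state, which is determined by the earlier arrivals.
It finds a distribution over rules that maximizes the minimum over $x\in N(a)$ of the left-hand side of \eqref{eq:goal}, samples a rule from it with fresh randomness, and applies the rule.
This is a finite zero-sum game.
By the minimax theorem, it suffices to find, for each probability distribution $\pi$ on $N(a)$, a rule under which $Z:=\alpha_a+\sum_x\pi(x)\beta(x)$ has expectation at least $c$.

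Fix $\pi$.
Call a cell \emph{open} if it contains a seat of $N(a)$ that is compatible with all occupied seats.
Our rule puts $a$ in an open cheap cell if there is one.
Failing that, it puts her in an open cell of largest $\pi$-weight, and if no cell is open it rejects her.
Let $X$ be the $\pi$-weight of the seats that conflict with some seat of a cheap cell, let $Y$ be the $\pi$-weight of the cheap cells, and let $\pi^*$ be the largest $\pi$-weight of a cell.
There are three cases.
\begin{itemize}
\item If a cheap cell is open, then $Z\ge1-\kappa g_1=g_2$.
\item If no cell is open, then every seat of $N(a)$ conflicts with an occupied seat, and $Z\ge g_2-\Delta X$.
\item Otherwise $\alpha_a=g_2-\kappa\Delta$. After the decision, no cheap cell is open, and some cell of weight $\pi^*$ is not open. Hence $Z\ge g_2-\kappa\Delta+g_1\max\{Y,\pi^*\}$.
\end{itemize}
With $t=\kappa\Delta/g_1$, in all three cases
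\[
Z\ge g_2-\Delta X-\kappa\Delta\cdot\max\left\{0,\,1-\frac{\max\{Y,\pi^*\}}{t}\right\}.
\]
We have $\E[X]\le\nu\eta=1/3$.
If $\pi^*\ge t$, the last term vanishes.
If $\pi^*<t$, we use $\max\{0,1-y\}\le e^{-y}$, and $1-e^{-y}\ge(1-1/e)y$ for $y\in[0,1]$, to bound the expectation of the outer maximum by
\[
\E\left[e^{-Y/t}\right]=\prod_{C}\left(1-\eta\left(1-e^{-\pi(C)/t}\right)\right)\le e^{-(1-1/e)\eta/t},
\]
where $C$ ranges over the cells.
Thus \eqref{eq:goal} holds with
\[
c=\frac1{\kappa+1}+\Delta\left(\frac{\kappa}{\kappa+1}-\frac13-\kappa\,e^{-(1-1/e)\eta/t}\right).
\]
Since $t\to0$ as $\Delta\to0$, we get $c>1/(\kappa+1)$ for some $\Delta$ depending only on $\kappa$ and $\nu$.
For $\kappa=2$ and $\nu=3$, take $\Delta=1/270$.
Then $\eta/t=269/54$, so $(1-1/e)\eta/t>3$ and $c>\frac13+\frac1{270}\left(\frac13-2e^{-3}\right)>0.334$.
\end{proof}

\subsection{Extensions}

\paragraph{Preemptive and fractional algorithms.}
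Theorem~\ref{thm:rand-hard} remains true if the algorithm may permanently evict seated spectators.
Indeed, bounds (i) and (iii) in its proof count all spectators who were ever seated, and bound (ii) applies to the final solution.
The theorem also covers fractional algorithms, which split each spectator among her acceptable seats so that every set of pairwise conflicting seats carries a total of at most $m$.
The same three bounds then hold for the fractional amounts.

\paragraph{Groups of spectators.}
Suppose that each arrival is a group needing $g$ adjacent seats, with $g$ the same for all groups.
Identifying each run of $g$ seats with its first seat turns this into our problem with separation $s+g-1$.
All the results above apply with this substitution.

\paragraph{Small separation.}
Theorem~\ref{thm:rand-hard} needs $s$ to grow.
Suppose that $2s+1$ divides $m$, and reserve $m/(2s+1)$ showings for each residue modulo $2s+1$.
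For every $j\in\Z$, make $\{j,\dots,j+s\}\cap B$ a slot in the showings reserved for the residue of $j$.
Lemma~\ref{lem:ranking} then gives the ratio $1-e^{-(s+1)/(2s+1)}$, which exceeds $1-e^{-1/2}$.

\section{Two Dimensions}
\label{sec:2D}

We now let $B$ be a rectangular grid in $\Z^2$, where two seats conflict if their distance in a given metric is at most $s$.

\subsection{$\ell_1$ and $\ell_\infty$ metrics}

\begin{theorem}
\label{thm:grid}
In the two-dimensional setting with the $\ell_1$ or $\ell_\infty$ metric, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $m\ge1$, $n\ge2$ and $s\ge2^{4n^2+1}$, no randomized algorithm has a competitive ratio greater than $1-e^{-1/4}+(3+\ln n)/n$, even on instances with at most $4n^2$ types and an arbitrarily large optimum.
\item For $m\ge1$ and $s\ge2^{m+2}$, the best deterministic competitive ratio is $\rho(4,m)$.
\item For every $s$ and every $m$ divisible by $4$, some randomized algorithm is $(1-e^{-1/4})$-competitive.
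\item For $m=1$, every $s$ and every integer $L\ge1$, some randomized algorithm satisfies
\[
\E[\ALG]\ge\left(1-e^{-1/4}\right)\left(\left(1-\frac1L\right)\OPT-L^2k\right)
\]
on every instance with $k$ types.
\item There is a constant $\eps>0$ such that, for $m=1$ and every $s$, some randomized algorithm is $(1/5+\eps)$-competitive.
\end{enumerate}
The algorithms in (b), (c) and (d) run in polynomial time.
\end{theorem}

\begin{proof}
We verify, with $\kappa=4$, the facts used in Section~\ref{sec:1D}.
Consider first the $\ell_\infty$ metric.
The seats conflicting with a given seat are covered by four squares of diameter $s$, so the conflict relation is $4$-bounded.

To build a $4$-gadget of depth $H$ when $s\ge2^H$, identify the directions with the vectors $\sigma\in\{-1,+1\}^2$.
For a word $u$ and $j\in\{1,2\}$, let $u^j$ be obtained by replacing each direction in $u$ with its $j$-th coordinate.
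Take the seats
\[
\bigl(p(u^1,\sigma_1),\;p(u^2,\sigma_2)\bigr),
\]
where $p$ is the gadget of Lemma~\ref{lem:gadget}.
Property (G2) holds because it holds in both coordinates.
For (G1) and (G3), it is enough to look at one coordinate in which the two directions differ.
The proofs of Theorems~\ref{thm:rand-hard} and~\ref{thm:det} now give (a) and (b).

For the algorithms, let the cells be products of two one-dimensional cells.
They are indexed by $\Z^2$, and the color of a cell is its index modulo $2$, so there are four colors.
Seats in one cell pairwise conflict, and seats in cells whose indices differ by at least $2$ in some coordinate are compatible.
The proof of Theorem~\ref{thm:even} gives (c), and that of Theorem~\ref{thm:beat}, with $\nu=9$, gives (e).
For (d), use randomly offset blocks of $2L\times2L$ cells, and call a cell inner if it is not first in its block in either coordinate.
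Each cell is inner with probability at least $1-1/L$.
The inner cells of the chosen colors again form a slot system, with at most $D=L^2$ slots per block, so the proof of Theorem~\ref{thm:types} applies.

For the $\ell_1$ metric, let $\psi(x,y)=(x+y,x-y)$.
Then $\|\psi(p)\|_\infty=\|p\|_1$ and $\|\psi(p)\|_1=2\|p\|_\infty$.
Our algorithms work for any finite subset of $\Z^2$, so by the first identity we may run them on $\psi(B)$.
By the second identity, $\psi$ maps an $\ell_\infty$ gadget for separation $\lfloor s/2\rfloor$ to an $\ell_1$ gadget for separation $s$.
\end{proof}

\subsection{Other metrics and conflict graphs}

The product construction works in any dimension $d$.
So, for the $\ell_\infty$ metric on $\Z^d$, the constants above become $1-e^{-1/2^d}$ and $\rho(2^d,m)$.
For any fixed norm whose conflict relation is $\kappa$-bounded, Lemma~\ref{lem:firstfit} still applies.
So does the proof of Theorem~\ref{thm:beat}, with cubes of diameter $s$ as cells, and it gives a ratio above $1/(\kappa+1)$ for one showing.

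\citet{MSS23} also pointed to \emph{independent systems of representatives}, where the conflict graph need not come from a metric.
Our method gives tight online bounds for claw-free conflict graphs.

\begin{theorem}
\label{thm:claw}
Let $\kappa,m\ge1$.
Over the class of all $\kappa$-bounded conflict relations, the best deterministic competitive ratio is $\rho(\kappa,m)$, and no randomized algorithm has a ratio greater than $1-e^{-1/\kappa}$.
In particular, the best randomized ratio tends to $1-e^{-1/\kappa}$ as $m\to\infty$.
\end{theorem}

\begin{proof}
For any depth $H$, create one seat for each pair $(u,i)$.
Let two seats conflict if they have the same direction or if (G2) requires it.
No pair of seats mentioned in (G1) or (G3) is of either kind, so this is a $\kappa$-gadget.
It is a union of $\kappa$ sets of pairwise conflicting seats, so any disjoint union of such gadgets is $\kappa$-bounded.
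Apply Lemma~\ref{lem:firstfit} and the proofs of Theorems~\ref{thm:rand-hard} and~\ref{thm:det}, and let $n\to\infty$.
\end{proof}

For $\kappa=1$, these are the bounds of \citet{KP00} and \citet{KVV90}.
Sections~\ref{sec:1D} and~\ref{sec:2D} show that, for deterministic algorithms and in the limit of many showings, paths and grids are already worst cases for $\kappa=2$ and $\kappa=4$.

\section{Future Directions}

The main remaining question concerns one showing and unrestricted instances.
On a path, the best randomized ratio that holds for all $s$ lies between $0.334$ and $1-e^{-1/2}\approx0.393$.
By Theorem~\ref{thm:types}, a stronger impossibility result would need instances in which the number of types is at least a constant fraction of the optimum.

Our impossibility results require large separation, and it would be interesting to find the optimal randomized ratio for a fixed $s$, starting with $s=1$.
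Finally, our gadget relies on the fact that four non-overlapping squares can meet at a point.
At most two non-overlapping disks can do so, and tight bounds for the Euclidean metric seem to need a different construction.

\begin{thebibliography}{11}

\bibitem[Awerbuch et~al.(2001)]{AAFLR01}
B.~Awerbuch, Y.~Azar, A.~Fiat, S.~Leonardi, and A.~Ros\'en.
On-line competitive algorithms for call admission in optical networks.
\emph{Algorithmica}, 31(1):29--43, 2001.

\bibitem[Bachmann et~al.(2013)]{BHS13}
U.~T. Bachmann, M.~M. Halld\'orsson, and H.~Shachnai.
Online selection of intervals and $t$-intervals.
\emph{Information and Computation}, 233:1--11, 2013.

\bibitem[Bar-Noy et~al.(2001)]{BGNS01}
A.~Bar-Noy, S.~Guha, J.~Naor, and B.~Schieber.
Approximating the throughput of multiple machines in real-time scheduling.
\emph{SIAM Journal on Computing}, 31(2):331--352, 2001.

\bibitem[Borst et~al.(2024)]{BKK24}
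S.~Borst, D.~Kashaev, and Z.~K. Koh.
Online matching on 3-uniform hypergraphs.
arXiv:2402.13227, 2024.

\bibitem[Chuzhoy et~al.(2006)]{COR06}
J.~Chuzhoy, R.~Ostrovsky, and Y.~Rabani.
Approximation algorithms for the job interval selection problem and related scheduling problems.
\emph{Mathematics of Operations Research}, 31(4):730--738, 2006.

\bibitem[Devanur et~al.(2013)]{DJK13}
N.~R. Devanur, K.~Jain, and R.~D. Kleinberg.
Randomized primal-dual analysis of RANKING for online bipartite matching.
In \emph{Proceedings of SODA}, pages 101--107, 2013.

\bibitem[Hochbaum and Maass(1985)]{HM85}
D.~S. Hochbaum and W.~Maass.
Approximation schemes for covering and packing problems in image processing and VLSI.
\emph{Journal of the ACM}, 32(1):130--136, 1985.

\bibitem[Kalyanasundaram and Pruhs(2000)]{KP00}
B.~Kalyanasundaram and K.~R. Pruhs.
An optimal deterministic algorithm for online $b$-matching.
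\emph{Theoretical Computer Science}, 233(1--2):319--325, 2000.

\bibitem[Karp et~al.(1990)]{KVV90}
R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani.
An optimal algorithm for on-line bipartite matching.
In \emph{Proceedings of STOC}, pages 352--358, 1990.

\bibitem[Manurangsi et~al.(2023)]{MSS23}
P.~Manurangsi, E.~Segal-Halevi, and W.~Suksompong.
On maximum bipartite matching with separation.
arXiv:2303.02283, 2023.

\bibitem[Woeginger(1994)]{Woeginger94}
G.~J. Woeginger.
On-line scheduling of jobs with fixed start and end times.
\emph{Theoretical Computer Science}, 130(1):5--16, 1994.

\end{thebibliography}

\end{document}
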